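# The Price of a Global Diagonal Gauge: Optimal Crossover of Narrow Adapters on Haar Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Morpho adapters (Nguyen and Tong, 2026) have two advantages over LoRA at equal parameter count. Their only redundancy is the rescaling of individual channels, and they approximate a random $d\times d$ target better once its rank exceeds about $d/4$. We determine how far the second advantage can be improved while the first is kept at every parameter value.

We consider two-factor adapters of hidden width $o(d^{1/3}/\log d)$ whose channels lie in arbitrary fixed subspaces, and Haar-random targets with $\rho d$ unit singular values. As $d\to\infty$, we find the largest energy that can be captured with the budget of rank-$r$ LoRA, up to an additive constant independent of $r$. For large $r$, the optimal crossover is $\rho_*=0.0973\ldots$. Explicit adapters built from subspace designs attain it, whereas sparsity patterns cannot go below $1/4$. In the same limit, the gauge requirement costs a factor of two as $\rho\to0$ and nothing for $\rho\ge1/4$, and Morpho is optimal exactly when $\rho\ge1/2$.

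## 1 Introduction

Low-rank adaptation (LoRA) [2] trains a $d\times d$ update of rank $r$ with $2dr$ parameters. Structured adapters spend the same budget on more channels, each with fewer parameters. Nguyen and Tong [1] propose one such family, Morpho, which extends Monarch matrices [3]. Two of their results motivate this paper.

**A small gauge group.** Any invertible matrix can mix the channels of LoRA without changing the update. For Morpho, only diagonal rescalings remain [1, Theorem 3.4].

**A crossover in expressivity.** On a random target with $R$ unit singular values, Morpho is estimated to overtake LoRA at $R\approx d/4$ [1, Corollary D.1]. On targets of much lower rank, it is the worse approximator.

The loss at low rank might be an accident of the block structure, or it might be forced by the small gauge group. We show that part of it is forced, and we compute that part.

Our results are as follows. **(1)** At any width, requiring a diagonal gauge at all parameter values limits channels to essentially half the ambient dimension. An explicit construction approaches this limit. **(2)** For width $o(d^{1/3}/\log d)$, we bound the energy captured from a Haar target by the parameter count and the overlap between channels. **(3)** In this range of widths, the bound and the construction match for large budgets at every relative rank $\rho$. The crossover can be lowered from $d/4$ to $0.0973\ldots d$, and no further.

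## 2 Methodology

### 2.1 Two-Factor Adapters

**Definition 2.1.** An *adapter of width $q$* is a list of nonzero subspaces $E_k,F_k\subseteq\mathbb R^d$, $1\le k\le q$. Its updates are
$$\Delta=\sum_{k=1}^q u_kv_k^\top,\qquad u_k\in E_k,\quad v_k\in F_k .$$
With $a_k=\dim E_k/d$ and $b_k=\dim F_k/d$, its *budget* and *coverage* are
$$r=\tfrac12\sum_k(a_k+b_k),\qquad \kappa=\sum_k a_kb_k .$$
The adapter is *sparse* if all its subspaces are coordinate subspaces.

The adapter has $2dr$ parameters. Every linear space of factor pairs that is invariant under diagonal gauge transformations has this form, after unused channels are discarded. For a sparse adapter, $\kappa$ is the average number of channels that touch an entry.

LoRA has $q=\kappa=r$. Morpho with configuration $(r,r)$ has one channel on each block of an $r\times r$ grid, up to a permutation of rows. Thus it has $q=r^2$ and $\kappa=1$.

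### 2.2 Global Diagonal Gauge

**Definition 2.2.** An adapter has a *global diagonal gauge* if every update $\Delta$ determines each of its terms $u_kv_k^\top$.

Morpho has this property because its blocks are disjoint.

**Remark.** The gauge theorem in [1] is stated for generic updates. Generic uniqueness alone costs nothing relative to LoRA. Take $E_k=F_k=\operatorname{span}(e_k,\dots,e_d)$ for $k\le r$. A generic rank-$r$ matrix has an LU factorization that is unique up to diagonal scaling, so this adapter approximates as well as LoRA.

One could instead ask for a *stable* gauge. This means that, for some $c>0$,
$$\Big\|\sum_k\dot Y_k\Big\|_F^2\ge c\sum_k\|\dot Y_k\|_F^2,\qquad \dot Y_k=\dot u_kv_k^\top+u_k\dot v_k^\top, \tag{1}$$
at generic parameters and for all $\dot u_k\in E_k$, $\dot v_k\in F_k$. Morpho satisfies (1) with $c=1$. All our results also hold with (1) in place of Definition 2.2.

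### 2.3 Targets and Captured Energy

We use the random targets of [1, Appendix D.3]. A *Haar target* is $W=UV^\top$, where $U,V\in\mathbb R^{d\times R}$ are independent uniformly random orthonormal frames. The adapter is fixed before $W$ is drawn. Its *captured energy* is
$$\mathcal E(W)=\|W\|_F^2-\inf_\Delta\|W-\Delta\|_F^2=\sup_{\|\Delta\|_F=1}\langle W,\Delta\rangle^2 .$$
This is a convex function of $W$. By the Eckart–Young theorem, LoRA captures exactly $r$ when $R\ge r$.

### 2.4 Subspace-Design Adapters

Choose integers $h,n$ with $1\le n\le h/2-q$. Identify $\mathbb R^h$ with the polynomials of degree less than $h$, and put
$$E_k^0=\{f:(x-k)^{h-n}\text{ divides }f\},\qquad E_k=F_k=(E_k^0)^{\oplus\lfloor d/h\rfloor}\subseteq\mathbb R^d. \tag{2}$$
The spaces $E_k^0$ are the multiplicity subspace designs of Guruswami and Kopparty [8]. Each channel has relative dimension tending to $n/h$, which can be arbitrarily close to $1/2$.

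## 3 Theoretical Analysis

All proofs are in Appendix A.

### 3.1 Gauge Properties

**Theorem 3.1 (Coverage bound).** *An adapter of any width with a global diagonal gauge, or satisfying (1), has*
$$\sum_k(a_k+b_k-1)_+\le1\qquad\text{and}\qquad \kappa\le\frac{r+1}{2}.$$
*If it is also sparse, then $\kappa\le1$.*

**Theorem 3.2 (Channels of almost half dimension).** *For $d\ge h$, the adapter (2) has a global diagonal gauge. It also satisfies (1) with a constant $c(h,n,q)>0$ independent of $d$.*

With $q=2r$ channels, the construction has budget below $r$ and coverage approaching $r/2$.

### 3.2 Expressivity from Budget and Coverage

For $\rho\in(0,1]$ and $\alpha\in[0,1]$, define
$$m(s)=\rho+(1-\rho)s,\qquad e(\alpha)=\inf_{0<s<1}\big(\alpha+(1-\alpha)s\big)\sqrt{m(s)/s}. \tag{3}$$
Call a pair $c_1,c_2\ge0$ *admissible* if $e(\alpha)\le c_1\sqrt\alpha+c_2\alpha$ on $[0,1]$.

Throughout, $q_d\to\infty$ is a sequence with $q_d=o(d^{1/3}/\log d)$. An adapter is *narrow* if $q\le q_d$.

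**Theorem 3.3 (Energy bound).** *Let $W$ be a Haar target with $R/d\to\rho\in(0,1]$, and let $(c_1,c_2)$ be admissible. For every $\delta>0$ and all sufficiently large $d$, every narrow adapter satisfies*
$$\sqrt{\mathbb E\,\mathcal E(W)}\le(1+\delta)\big(c_1\sqrt r+c_2\sqrt\kappa\big)+\delta .$$

This theorem makes no assumption on the gauge or on conditioning. Overlapping channels can be very large and almost cancel, so it does not follow from estimates for individual channels.

### 3.3 The Optimal Crossover

Define
$$\Gamma_{\rm all}(\rho)=\begin{cases}1/(1-\rho),&\rho\le1/2,\\ 4\rho,&\rho\ge1/2.\end{cases}$$
Set $\Gamma_{\rm diag}=\Gamma_{\rm all}$ for $\rho\ge1/4$. For $0<\rho\le1/4$, define it by
$$\rho=\frac{2t^2}{1-t+2t^2},\qquad \Gamma_{\rm diag}(\rho)=\frac{(1+t)^3}{2(1-t+2t^2)},\qquad 0<t\le\tfrac13 . \tag{4}$$
Both expressions increase strictly with $t$, and the two definitions agree at $\rho=1/4$.

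**Theorem 3.4 (Price of the gauge).** *Fix an integer $r\ge1$, and let $W$ be a Haar target with $R/d\to\rho\in(0,1]$. For each class below, take the supremum of $\mathbb E\,\mathcal E(W)$ over its narrow adapters of budget at most $r$. As $d\to\infty$, every limit point lies between the stated bounds.*

| Class | Lower bound | Upper bound |
|---|---|---|
| No gauge requirement | $(r-1)\Gamma_{\rm all}(\rho)$ | $r\,\Gamma_{\rm all}(\rho)$ |
| Global diagonal gauge | $(r-1)\Gamma_{\rm diag}(\rho)$ | $(r+1)\Gamma_{\rm diag}(\rho)$ |
| Sparse, with global diagonal gauge | $4\rho(r-1)$ | $(2\sqrt{\rho r}+1)^2$ |

*Morpho achieves the last lower bound.*

The equation $\Gamma_{\rm diag}=1$ reduces to $t^3-t^2+5t-1=0$. Its real root $t=0.20678\ldots$ gives
$$\rho_*=0.09732\ldots .$$

**Corollary 3.1 (Optimal crossover).** *Consider narrow adapters with a global diagonal gauge and budget at most a fixed integer $r\ge1$, on Haar targets with $d\to\infty$.*

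1. *If $R/d\to\rho>\rho_*$, an adapter (2) of width $2r$ captures more expected energy than LoRA.*
2. *If $R/d\to\rho\in(0,\rho_*)$ and $r>\Gamma_{\rm diag}(\rho)/(1-\Gamma_{\rm diag}(\rho))$, every such adapter captures less.*
3. *If $2r\le R=o(d)$, every limit point of the optimal expected energy lies in $[r/2,(r+1)/2]$.*

**Discussion.** For large $r$, Theorem 3.4 gives the following optimal energies relative to LoRA.

| $\rho$ | $0^+$ | $0.05$ | $\rho_*$ | $1/4$ | $1/2$ |
|---|---|---|---|---|---|
| Sparse with global diagonal gauge (Morpho) | 0 | 0.200 | 0.389 | **1** | 2 |
| Global diagonal gauge | 0.5 | 0.849 | **1** | 1.333 | 2 |
| No gauge requirement | **1** | 1.053 | 1.108 | 1.333 | 2 |

The change at $\rho=1/4$ has a simple cause. For $\rho<1/2$, the unconstrained optimum uses channels of relative dimension $1-2\rho$. Theorem 3.1 forbids this once $\rho<1/4$.

The threshold $d/4$ is presented in [1] as independent of $r$. It should be read as a large-$r$ limit: Lemma A.5 shows that Morpho with $r=2$ already wins for $\rho>\rho_*$. The adapters (2) keep this earlier crossover at every integer budget.

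## 4 Related Work

**Geometry of adapters.** The closest work is [1], which treats gauge and crossover separately for one family. Li et al. [4] compare many adapters by rank, dimension, gauge and inclusion of their images. Yoshizawa [5] computes the gauge dimension of Monarch factorizations with arbitrary permutations. We optimize approximation error over a whole class subject to a gauge constraint.

**Identifiability.** Zheng et al. [6] study instance and uniform identifiability of sparse factorizations through their rank-one terms. Definition 2.2 is a uniform notion of this kind for general subspaces. Reducing uniqueness to a rank-two kernel condition is standard in bilinear inverse problems [7]. The Wronskian argument in Theorem 3.2 is due to [8].

**Random matrices.** We use the intrinsic freeness theorem of Bandeira et al. [9] and the linearization idea of Haagerup and Thorbjørnsen [10]. Lemma A.1 is in the spirit of Lehner's variational norm formulas [11]. Covering bounds like the one in Step 6 appear in [15]. The new ingredients of Theorem 3.3 are the two rank bounds in Lemma A.2 and their combination in Lemma A.3.

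## 5 Conclusion

For narrow adapters with large budgets on Haar targets, a global diagonal gauge permits a crossover at $0.0973\ldots d$ and no earlier. Reaching it requires channels that are not coordinate subspaces. At low rank, half of LoRA's energy is necessarily lost.

**Limitations.** The results concern Frobenius approximation of flat-spectrum Haar targets. They make no claim about training dynamics or downstream accuracy. The energy upper bounds require width $o(d^{1/3}/\log d)$, and the stability constant in Theorem 3.2 may be very small.

**Future work.** It remains open (i) whether Corollary 3.1 holds at all widths, and (ii) whether it holds when uniqueness is required only for full-rank factors.

## Appendix A: Proofs

### A.1 Coverage Bound (Proof of Theorem 3.1)

A *cancellation* is an identity $\sum_k u_kv_k^\top=0$ with a nonzero term. Definition 2.2 excludes cancellations. So does (1): extend it to all parameters by continuity, and take $\dot u_k=u_k$, $\dot v_k=0$.

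Let $I=\{k:a_k+b_k>1\}$, $n=|I|$, $a=\sum_Ia_k$ and $b=\sum_Ib_k$. Suppose that $a+b>n+1$. Since $a,b\le n$, the integer $j=\lceil a\rceil-1$ satisfies
$$1\le j\le n-1,\qquad j<a,\qquad n-j<b .$$
Let $\mathcal N\subseteq\mathbb R^I$ consist of the evaluations of polynomials of degree less than $j$ at $n$ distinct points. A nonzero vector in $\mathcal N$ has at least $n-j+1$ nonzero entries. By the Vandermonde determinant, a nonzero vector in $\mathcal N^\perp$ has at least $j+1$.

The matrices $A=[u_k]_{k\in I}$ with $u_k\in E_k$ form a space of dimension $ad$. Requiring all rows to lie in $\mathcal N^\perp$ imposes $jd<ad$ linear conditions, so there is a nonzero solution. Likewise, there is a nonzero $B=[v_k]_{k\in I}$ with $v_k\in F_k$ and all rows in $\mathcal N$.

Then $AB^\top=0$. The support bounds show that some $k$ has $u_k\ne0$ and $v_k\ne0$, which is a cancellation. This proves the first inequality.

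For $g_k=(a_k+b_k)/2\le1$, we have $a_kb_k\le g_k^2\le g_k/2+(g_k-1/2)_+$. Summing gives $\kappa\le(r+1)/2$.

Finally, two sparse channels that share an entry can cancel at that entry. Their supports must therefore be disjoint, so $\kappa\le1$. ∎

### A.2 Gauge of the Construction (Proof of Theorem 3.2)

**Step 1: The design inequality.** We claim that
$$\sum_k\dim(T\cap E_k)<2\dim T\qquad\text{whenever }1\le\dim T\le q. \tag{5}$$

First consider $T\subseteq\mathbb R^h$ of dimension $j$, with the spaces $E_k^0$. The Wronskian of a basis of $T$ is nonzero and has degree at most $j(h-1)$. A change of basis multiplies it by a constant.

Choose a basis that extends a basis of $T\cap E_k^0$. Each vector in that intersection gives a column of the Wronskian matrix divisible by $(x-k)^{h-n-j+1}$. This exponent exceeds $h/2$. Counting roots at $1,\dots,q$ proves (5) in this case.

Now let $T\subseteq(\mathbb R^h)^{s}$, where $s=\lfloor d/h\rfloor$; the unused coordinates can be ignored. Let $T_i$ consist of the $i$th blocks of those vectors of $T$ whose earlier blocks vanish. Then
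$$\dim T=\sum_i\dim T_i,\qquad \dim(T\cap E_k)\le\sum_i\dim(T_i\cap E_k^0).$$
Summing the first case over the nonzero $T_i$ proves (5).

**Step 2: Uniqueness.** Suppose that $\sum_kY_k=0$, where $Y_k\in E_k\otimes F_k$ has rank at most two, and that $j=\sum_k\operatorname{rank}Y_k>0$. Concatenating rank factorizations gives $AB^\top=0$ with $A,B\in\mathbb R^{d\times j}$.

By Sylvester's inequality, one of these matrices has a column space $T$ with $1\le\dim T\le j/2\le q$. But $\sum_k\dim(T\cap E_k)\ge j$, contradicting (5). Apply this to $Y_k=u_kv_k^\top-u_k'v_k'^\top$ to obtain the global diagonal gauge.

**Step 3: Stability.** Step 2 and compactness give $\|\sum Y_k\|_F^2\ge c\sum\|Y_k\|_F^2$ for all $Y_k\in E_k\otimes F_k$ of rank at most two. This includes (1).

The columns of all the $Y_k$ lie in $\mathbb R^h\otimes S$ for some $S\subseteq\mathbb R^s$ of dimension at most $2qh$. The same holds for their rows. Rotations of $\mathbb R^s$ preserve every $E_k$, so it suffices to consider $s\le2qh$. Hence $c$ can be chosen independently of $d$. ∎

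### A.3 Energy Bound (Proof of Theorem 3.3)

Write $\Lambda=c_1\sqrt r+c_2\sqrt\kappa$. We replace the target by a polynomial in a Gaussian matrix, prove the bound in its free model, and transfer the bound back. Constants $C,c$ may depend on $\rho,\delta,c_1,c_2$, but not on $d$ or the adapter. Since $r,\kappa\le q$, we have $\Lambda\le C\sqrt q$. All traces are unnormalized.

#### Step 1: A Polynomial Target

Let $\mu$ be the semicircle law on $[-2,2]$. Put $f(x)=\operatorname{sign}(x)\mathbf 1\{|x|\ge\theta\}$, where $\mu(|x|\ge\theta)=\rho$. By approximating a slightly smaller multiple of $f$, first by continuous functions and then by polynomials, choose an odd polynomial $p$ with
$$|p|\le1\text{ on }[-2,2],\qquad \int p^2\,d\mu\le\rho,\qquad \int pf\,d\mu>\frac{\rho}{1+\delta}. \tag{6}$$

Let $X\in\mathbb R^{d\times d}$ have independent $N(0,1/d)$ entries, and set
$$Y=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad p(Y)=\begin{pmatrix}0&W_p\\W_p^\top&0\end{pmatrix}.$$
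We may write $X=\sum_i\sigma_iU_iV_i^\top$, where the ordered singular values and the two Haar bases are independent. Then $W_p=\sum_ip(\sigma_i)U_iV_i^\top$, and $W=\sum_{i\le R}U_iV_i^\top$ is a Haar target.

Permuting the first $R$ pairs $(U_i,V_i)$, or changing the sign of a later $U_i$, preserves both $W$ and the joint law. Therefore
$$\mathbb E[W_p\mid W]=\beta_dW,\qquad \beta_d=\frac1R\,\mathbb E\sum_{i\le R}p(\sigma_i)\longrightarrow\frac1\rho\int pf\,d\mu ,$$
where the limit is the quarter-circle law. For large $d$, Jensen's inequality gives $\mathbb E\,\mathcal E(W)\le(1+\delta)^2\,\mathbb E\,\mathcal E(W_p)$. It remains to prove, uniformly over narrow adapters, that
$$\sqrt{\mathbb E\,\mathcal E(W_p)}\le\Lambda+o(1). \tag{7}$$

#### Step 2: One Vector in the Free Model

Let $\mathcal K$ be a countably infinite direct sum of copies of the real full Fock space over $\mathbb R^{d\times d}$. Its creation operators $L_{ij}$ are isometries with orthogonal ranges. The operators $L_{ij}+L_{ij}^*$ form a free semicircular family. On $\mathcal H=\mathbb R^d\otimes\mathcal K$, define the isometries
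$$\ell_1=d^{-1/2}\sum_{i,j}e_ie_j^\top\otimes L_{ij},\qquad \ell_2=d^{-1/2}\sum_{i,j}e_je_i^\top\otimes L_{ij}.$$
Replacing the Gaussian variables in $Y$ by these semicirculars gives
$$\mathbf Y=\ell+\ell^*,\qquad \ell=\begin{pmatrix}0&\ell_1\\ \ell_2&0\end{pmatrix},\qquad \ell^*\ell=I .$$
Let $\mathbf W$ be the upper right block of $p(\mathbf Y)$.

**Lemma A.1.** *For every $\xi\in\mathcal H\oplus\mathcal H$,*
$$\langle\xi,p(\mathbf Y)\xi\rangle\le c_1\|\xi\|\,\|\ell^*\xi\|+c_2\|\ell^*\xi\|^2 .$$

*Proof.* Take $\|\xi\|=1$, and put $\alpha=\|\ell^*\xi\|^2$ and $\eta=(I-\ell\ell^*)\xi$. Then $\|\eta\|^2=\langle\xi,\eta\rangle=1-\alpha$ and $\ell^*\eta=0$.

The vectors $\ell^n\eta$ are orthogonal and of equal length, and $\mathbf Y$ acts on them as the adjacency operator of a half-line. Thus the spectral measure of $\eta$ is $(1-\alpha)\mu$.

For $s\in(0,1)$, let $y=\sqrt{m(s)/s}>1$. The function $x\mapsto y/(y^2-x)$ is convex and increasing on $[0,1]$. Since $p$ is odd, (6) gives
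$$\int\frac{d\mu}{y-p}=\int\frac{y\,d\mu}{y^2-p^2}\le\frac{1-\rho}{y}+\frac{\rho y}{y^2-1}=\frac1{y(1-s)} .$$
Cauchy–Schwarz for the positive operator $y-p(\mathbf Y)$ yields
$$(1-\alpha)^2\le\big(y-\langle\xi,p(\mathbf Y)\xi\rangle\big)\frac{1-\alpha}{y(1-s)} .$$
Hence $\langle\xi,p(\mathbf Y)\xi\rangle\le y(\alpha+(1-\alpha)s)$. This also holds for $\alpha=1$, because $y>1$. Take the infimum over $s$ and use admissibility. ∎

#### Step 3: Two Rank Bounds

Let $u_k\in E_k\otimes\mathcal K$ and $v_k\in F_k\otimes\mathcal K$. Write $\bar u=\ell_1^*u$ and $\bar v=\ell_2^*v$. Let $G_u,G_v,S_u,S_v$ be the Gram matrices of $(u_k),(v_k),(\bar u_k),(\bar v_k)$, respectively. We write $\|\cdot\|_*$ for the nuclear norm.

**Lemma A.2.** *If $G_u$ and $G_v$ are invertible, then*
$$\operatorname{tr}(S_uG_u^{-1})\le\sum_ka_k,\qquad \operatorname{tr}(S_vG_v^{-1})\le\sum_kb_k, \tag{8}$$
$$\Big\|\sum_k\bar u_k\otimes\bar v_k\Big\|_*\le\sqrt{\kappa\operatorname{tr}(G_uG_v)} . \tag{9}$$

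*Proof.* Fix an orthonormal basis $(\omega_n)$ of $\mathcal K$. For $\gamma=(j,n)$ and $u\in\mathcal H$, define a $d\times d$ matrix by
$$u^\gamma_{xi}=\langle u,e_x\otimes L_{ij}\omega_n\rangle .$$
These matrices have three properties:

- Their entries are coefficients of $u$ in an orthonormal system.
- The coordinate of $\bar u$ along $e_j\otimes\omega_n$ is $d^{-1/2}\operatorname{tr}u^\gamma$.
- If $u\in E_k\otimes\mathcal K$, the columns of $u^\gamma$ lie in $E_k$.

Define $v^\gamma$ in the same way, with $L_{ji}$ in place of $L_{ij}$.

For a matrix $Z$ with square blocks, let $\operatorname{tr}_{\rm b}Z$ be the matrix of block traces. Since $\langle\operatorname{tr}_{\rm b}Z,O\rangle=\langle Z,O\otimes I\rangle$, duality gives
$$\|\operatorname{tr}_{\rm b}Z\|_*\le\|Z\|_*\le\sqrt{\operatorname{rank}Z}\,\|Z\|_F . \tag{10}$$

For (8), choose an orthonormal basis $(x_i)$ of $\operatorname{span}(u_k)$ such that the $\bar x_i$ are orthogonal. Put $\alpha_i=\|\bar x_i\|^2$, so that $\sum\alpha_i=\operatorname{tr}(S_uG_u^{-1})$. Let $Z$ have $(i,\gamma)$ block $\sqrt{\alpha_i}\,x_i^\gamma$.

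The rows of $Z$ are linear combinations of the rows of the block matrix $[u_k^\gamma]$. Its rank is therefore at most $d\sum a_k$. Also $\|Z\|_F^2\le\sum\alpha_i$. The matrix $\operatorname{tr}_{\rm b}Z$ has orthogonal rows of lengths $\sqrt d\,\alpha_i$. Thus (10) gives $\sum\alpha_i\le\sum a_k$. The argument for $v$ is identical.

For (9), let $P_k,P_k'$ be the orthogonal projections onto $E_k,F_k$. Use the $d^2\times d^2$ blocks
$$Z^{\gamma\gamma'}=\sum_k(u_k^\gamma)^\top\otimes v_k^{\gamma'}=\sum_k\big((u_k^\gamma)^\top\otimes I\big)(P_k\otimes P_k')\big(I\otimes v_k^{\gamma'}\big).$$
The first factor depends only on $\gamma$ and the last only on $\gamma'$. Hence the $k$th summand of $Z$ factors through $P_k\otimes P_k'$, and $\operatorname{rank}Z\le\kappa d^2$.

The entries of $Z$ are coefficients of $\sum u_k\otimes v_k$ in an orthonormal system, so $\|Z\|_F^2\le\operatorname{tr}(G_uG_v)$. Finally, $\operatorname{tr}_{\rm b}Z=d\sum\bar u_k\otimes\bar v_k$. Apply (10). ∎

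#### Step 4: The Bound in the Free Model

**Lemma A.3.** *For all $u_k\in E_k\otimes\mathcal K$ and $v_k\in F_k\otimes\mathcal K$,*
$$\sum_k\langle u_k,\mathbf Wv_k\rangle\le\Lambda\sqrt{\operatorname{tr}(G_uG_v)} .$$

*Proof.* By continuity, we may assume $S_u,S_v\succ0$. To see that this case is dense, choose $0\ne x_k\in E_k$. Add to $u_k$ a small multiple of the vector whose only nonzero matrix is $x_kx_k^\top$, at an index $\gamma_k$, with distinct indices for distinct $k$. These perturbations have linearly independent images under $\ell_1^*$. Treat $v$ in the same way.

A gauge change $(u,v)\mapsto(uM,vM^{-\top})$, with $M\in GL(q)$, preserves both sides of the claim and of (8)–(9). From now on we use only (8)–(9), so we may make such changes freely.

Take $M=S_u^{-1/2}(S_u^{1/2}S_vS_u^{1/2})^{1/4}$ to arrange that $S_u=S_v=:S$. The left side of (9) is then $\operatorname{tr}S$. Put
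$$G=\tfrac12(G_u+G_v),\qquad D=\tfrac12(G_u-G_v),\qquad N=2(G_u^{-1}+G_v^{-1})^{-1}=G-DG^{-1}D .$$
By (8), $\operatorname{tr}(SN^{-1})\le r$. In an eigenbasis of $G$, with eigenvalues $g_i$,
$$\operatorname{tr}(GDG^{-1}D)=\sum_{i,j}D_{ij}^2\,g_i/g_j\ge\operatorname{tr}D^2 .$$
Consequently, $\operatorname{tr}(GN)\le\operatorname{tr}G^2-\operatorname{tr}D^2=\operatorname{tr}(G_uG_v)$.

A further orthogonal gauge change makes $N$ diagonal and keeps $S_u=S_v$. Apply Lemma A.1 to $\xi_k=(u_k,v_k)/\sqrt2$, and then Cauchy–Schwarz:
$$\sum_k\langle u_k,\mathbf Wv_k\rangle\le c_1\sum_k\sqrt{S_{kk}G_{kk}}+c_2\operatorname{tr}S\le c_1\sqrt{\operatorname{tr}(SN^{-1})\operatorname{tr}(GN)}+c_2\operatorname{tr}S .$$
The preceding estimates and (9) complete the proof. ∎

We next turn this into an operator inequality. For $M\in GL(q)$, let $\Pi_M$ be the orthogonal projection of $\mathbb R^{2d\times q}$ onto
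$$\left\{\begin{pmatrix}AM\\BM^{-\top}\end{pmatrix}:Ae_k\in E_k,\ Be_k\in F_k\text{ for all }k\right\}.$$
We use the same symbol for its extension by the identity on $\mathcal K$. For $\zeta=(\xi_1,\dots,\xi_q)$, let $G(\zeta)$ be the Gram matrix.

Since $\operatorname{tr}(G_uG_v)\le\|\tfrac12(G_u+G_v)\|_F^2$, Lemma A.3 and gauge invariance give
$$\langle\zeta,(p(\mathbf Y)\otimes I_q)\zeta\rangle\le\Lambda\|G(\zeta)\|_F\qquad(\zeta\in\operatorname{ran}\Pi_M).$$
As $\zeta$ ranges over the unit vectors of this range, the pairs formed by the left side and $G(\zeta)$ make up a bounded convex set. Convexity holds because $\mathcal K\cong\mathcal K\oplus\mathcal K$ allows weighted direct sums.

Write $\|G\|_F=\max_{\|K\|_F\le1}\operatorname{tr}(KG)$ and apply the finite-dimensional minimax theorem. We obtain a deterministic symmetric matrix $K_M$, with $\|K_M\|_F\le1$, such that
$$\Pi_M\big(p(\mathbf Y)\otimes I_q-\Lambda\,I\otimes K_M\big)\Pi_M\preceq0 . \tag{11}$$

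#### Step 5: Transfer for One Gauge

We use the following theorem [9, Theorem 2.1]. Let $H=A_0+\sum_{i\ge1}g_iA_i$, where the $A_i$ are self-adjoint $n\times n$ matrices and the $g_i$ are independent standard Gaussians. Let $H_{\rm free}$ be obtained by replacing the $g_i$ by free semicirculars. Put
$$\sigma^2=\Big\|\sum_{i\ge1}A_i^2\Big\|,\qquad v^2=\|\operatorname{Cov}(H)\|,\qquad \sigma_*^2=\sup_{\|x\|=\|x'\|=1}\sum_{i\ge1}|\langle x,A_ix'\rangle|^2 ,$$
where $\operatorname{Cov}(H)$ is the covariance matrix of the entries. With probability at least $1-e^{-\tau^2}$, every eigenvalue of $H$ is within $C_0\big(\sqrt{v\sigma}\,(\log n)^{3/4}+\sigma_*\tau\big)$ of the spectrum of $H_{\rm free}$. Here $C_0$ is universal.

**Lemma A.4.** *Let $q\le d$. Let $\Pi$ be a deterministic orthogonal projection and $D$ a deterministic symmetric matrix on $\mathbb R^{2d}\otimes\mathbb R^q$, with $\|D\|\le d$ and $\Pi(p(\mathbf Y)\otimes I_q)\Pi\preceq D$. Suppose that $d$ is large and that*
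$$\varepsilon=(q/d)^{1/4}(\log d)^{3/4}+\tau/\sqrt d$$
*is sufficiently small. Outside an event of probability $3d^2e^{-\tau^2}$, the condition $\|Y\|\le3$ implies $\Pi(p(Y)\otimes I_q)\Pi\preceq D+C\varepsilon I$.*

*Proof.* Write $p(x)=z^\top(I-xJ)^{-1}e_1$, where $J$ is a nilpotent shift and $z$ lists the coefficients of $p$. Set
$$Q(x)=\begin{pmatrix}0&I-xJ\\(I-xJ)^\top&0\end{pmatrix}=Q_0+xQ_1,\qquad b=\begin{pmatrix}e_1\\z/2\end{pmatrix}.$$
Then $Q(x)^{-1}$ is a polynomial, and $b^\top Q(x)^{-1}b=p(x)$. Consider
$$\mathcal P_\lambda(Y)=\begin{pmatrix}D+\lambda I&\Pi(b^\top\otimes I)\\(b\otimes I)\Pi&Q_0\otimes I+Q_1\otimes Y\otimes I_q\end{pmatrix}.$$
Its Schur complement is $D+\lambda I-\Pi(p(Y)\otimes I_q)\Pi$. In the free model, this complement is at least $\lambda I$. The block inversion formula therefore gives
$$\operatorname{dist}\big(0,\operatorname{sp}\mathcal P_\lambda(\mathbf Y)\big)\ge c\min(\lambda,1)\qquad(\lambda>0).$$

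The matrix $\mathcal P_\lambda(Y)$ has size at most $Cd^2$, and its parameters satisfy the following bounds.

- $\sigma\le C$, because $\mathbb EY^2=I$.
- $v\le C\sqrt{q/d}$, because the Gaussian coefficient matrices are Frobenius-orthogonal and have norms of that order.
- $\sigma_*\le C/\sqrt d$, because $\langle x,(Q_1\otimes Y\otimes I_q)x'\rangle$ pairs $Y$ with a matrix of nuclear norm at most $\|Q_1\|$.

Apply the cited theorem at each $\lambda\in d^{-1}\mathbb Z\cap[0,2d]$. The pencil is $1$-Lipschitz in $\lambda$, and $1/d\le\varepsilon$. Outside the stated event, it is therefore invertible for all $\lambda\in[C\varepsilon,2d]$.

Thus $\Pi(p(Y)\otimes I_q)\Pi-D$ has no eigenvalue in this interval. If $\|Y\|\le3$, it has none above $2d$ either. ∎

#### Step 6: All Gauges at Once

The entries of $\Pi_M$ are rational functions of $M$ of degree $O(dq^2)$, with a common denominator that is positive on $GL(q)$. To see this, replace $M^{-\top}$ by $\operatorname{adj}(M)^\top$, which leaves the subspace unchanged. Then use the formula $T(T^\top T)^{-1}T^\top$ for the projection associated with a basis matrix $T$.

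By Warren's bound in the form of [12], $j$ polynomials of degree at most $k$ in $n\le j$ variables realize at most $(C_0kj/n)^n$ sign patterns in $\{-,0,+\}^j$. Compare every entry of $\Pi_M$ with every multiple of $d^{-4}$ in $[-1,1]$. There are at most $d^{Cq^2}$ outcomes. Choose one representative for each. Every $M$ then has a representative $M'$ with
$$\|\Pi_M-\Pi_{M'}\|\le2dq\cdot d^{-4}\le2d^{-2}.$$

Apply Lemma A.4 to (11) for all representatives, with $\tau=C'q\sqrt{\log d}$ and $C'$ large. Since $\mathbb P(\|Y\|>3)\le e^{-d/2}$, all the conclusions hold with probability at least $1-d^{-2}$. Passing from $M'$ to $M$ costs at most $C\sqrt q\,d^{-2}\le C\varepsilon$ in operator norm.

On this event, for every $M$ and every $\zeta\in\operatorname{ran}\Pi_M\subseteq\mathbb R^{2d\times q}$,
$$\langle\zeta,(p(Y)\otimes I_q)\zeta\rangle\le\Lambda\|G(\zeta)\|_F+C\varepsilon\operatorname{tr}G(\zeta)\le(\Lambda+C\varepsilon\sqrt q)\,\|G(\zeta)\|_F . \tag{12}$$
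Narrowness gives
$$\varepsilon\sqrt q\le\Big(\frac{q^3\log^3d}{d}\Big)^{1/4}+C'\Big(\frac{q^3\log d}{d}\Big)^{1/2}=o(1).$$

Now let $\Delta=AB^\top$ be an update with $\|\Delta\|_F=1$. For $\eta>0$, choose $M$ as in Lemma A.3 so that
$$M^\top(A^\top A+\eta I)M=M^{-1}(B^\top B+\eta I)M^{-\top}=:\Sigma .$$
Take $\zeta=2^{-1/2}\binom{AM}{BM^{-\top}}$. The left side of (12) equals $\langle W_p,\Delta\rangle$. Moreover, $0\preceq G(\zeta)\preceq\Sigma$, and
$$\|\Sigma\|_F^2=\operatorname{tr}\big[(A^\top A+\eta I)(B^\top B+\eta I)\big]\longrightarrow1\qquad(\eta\to0).$$
Thus $\sqrt{\mathcal E(W_p)}\le\Lambda+o(1)$ on the good event.

Always $\mathcal E(W_p)\le q\|p(Y)\|^2$, and $\mathbb E\|p(Y)\|^4\le C$. By Cauchy–Schwarz, the bad event contributes at most $Cq/d$ to the expectation. This proves (7). ∎

### A.4 Optimal Energy (Proof of Theorem 3.4 and Corollary 3.1)

#### Step 1: Attainable Energy

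**Lemma A.5.** *Let $q$ be fixed, $R/d\to\rho\in(0,1]$, and $a_k,b_k\to\alpha\in(0,1)$ for all $k$. Then $\liminf\mathbb E\,\mathcal E(W)\ge q\,e(\alpha)^2$.*

*Proof.* By asymptotic freeness of Haar orthogonal conjugates [14], the empirical law of the squared singular values of $P_kWP_k'$ converges in probability. Its limit $\nu$ is the free multiplicative convolution of the Bernoulli laws with means $\alpha,\rho,\alpha$.

The $S$-transform is multiplicative [13], and equals $(1+z)/(\alpha+z)$ for the Bernoulli law of mean $\alpha$. Hence $z(x)=\int\frac{\lambda}{x-\lambda}\,d\nu(\lambda)$ satisfies
$$x\,z(1+z)^2=(z+\alpha)^2(z+\rho)$$
for large $x$. By analyticity, this holds for every $x>\max\operatorname{supp}\nu$.

For such $x$ we have $z>0$. Substituting $s=z/(1+z)$ gives $x=(\alpha+(1-\alpha)s)^2m(s)/s\ge e(\alpha)^2$. Thus $\max\operatorname{supp}\nu\ge e(\alpha)^2$. The $q$th singular value of $P_kWP_k'$ is therefore at least $e(\alpha)-o(1)$ in probability.

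Successively choose a unit vector $u_k$ in the top $q$-dimensional left singular space of $P_kWP_k'$, orthogonal to $u_1,\dots,u_{k-1}$. Choose a unit vector $v_k\in F_k$ maximizing $\langle u_k,Wv_k\rangle$. The matrices $u_kv_k^\top$ are orthonormal, so $\mathcal E(W)\ge\sum_k\langle u_k,Wv_k\rangle^2$. ∎

#### Step 2: Values of $e$

The function $\Phi(s)=(\alpha+(1-\alpha)s)^2m(s)/s$ is a nonnegative combination of $s^{-1},1,s,s^2$, so it is convex. Its logarithmic derivative is
$$\frac{2(1-\alpha)}{\alpha+(1-\alpha)s}-\frac{\rho}{s\,m(s)} .$$
For $\rho<1/2$ and $\alpha=1-2\rho$, this vanishes at $s=\alpha/(1+\alpha)$, where $m(s)=1/2$.

For $\rho\le1/4$, take $t$ from (4) and put $w=1-t+2t^2$. Then
$$1-\rho=(1-t)/w,\qquad m(t)=t(1+t)/w, \tag{13}$$
and the derivative for $\alpha=1/2$ vanishes at $s=t$. Substitution gives
$$\frac{e(1-2\rho)^2}{1-2\rho}=\Gamma_{\rm all}\quad(\rho<\tfrac12),\qquad 2e(\tfrac12)^2=\Gamma_{\rm diag}\quad(\rho\le\tfrac14). \tag{14}$$
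For every $\alpha$, the AM–GM inequality and $m\ge\rho$ also give
$$e(\alpha)^2\ge4\rho\,\alpha(1-\alpha). \tag{15}$$

#### Step 3: Admissible Pairs

**Lemma A.6.** *The pairs $(2\sqrt\rho,1)$ and $(\sqrt{\Gamma_{\rm all}},0)$ are admissible. For $\rho\le1/4$, so is*
$$c_1=2\sqrt2\,ty,\qquad c_2=(1-3t)y,\qquad\text{where }y=\sqrt{(1+t)/w}.$$
*This last pair satisfies $(c_1+c_2/\sqrt2)^2=\Gamma_{\rm diag}$.*

*Proof.* Let $\phi(s)=\sqrt{s\,m(s)}$, which increases from $0$ to $1$. For $0<c_1\le2$, it suffices to check that
$$F(s):=m(s)(1-s)-c_2\phi(s)\le c_1^2/4\qquad(0\le s\le1). \tag{16}$$
Indeed, for $0<\alpha<1$, choose $s$ with $\phi(s)=c_1\sqrt\alpha/2$. Then (3) and (16) give
$$e(\alpha)\le\phi(s)+\frac{\alpha\,m(s)(1-s)}{\phi(s)}\le c_1\sqrt\alpha+c_2\alpha .$$
The endpoints follow from $e(0)=0$, $e(1)=1$ and $e(\alpha)\ge\alpha$.

The first pair satisfies (16) because $m(s)\le\rho+s\le\rho+\phi(s)$. The second does because $\max_{[0,1]}m(s)(1-s)=\Gamma_{\rm all}/4$.

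For the third pair, (13) gives $\phi(t)=ty$ and
$$F'(t)=\frac{1-3t}{w}-\frac{c_2}{wy}=0,\qquad F(t)=\frac{c_1^2}{4}=\rho(1+t)>\rho=F(0).$$
In particular, $c_1\le2$. Furthermore,
$$F''(s)=-2(1-\rho)+\frac{c_2\rho^2}{4\phi(s)^3}$$
is nonincreasing. Thus $F'$ is concave, vanishes at $t$, and is positive somewhere in $(0,t)$. It is therefore nonpositive after $t$, and before $t$ it can change sign only from negative to positive. Hence $\max F=\max(F(0),F(t))=c_1^2/4$.

Finally, $(c_1+c_2/\sqrt2)^2=y^2(1+t)^2/2=\Gamma_{\rm diag}$. ∎

#### Step 4: Matching the Bounds

**Upper bounds.** Theorem 3.3 with $(\sqrt{\Gamma_{\rm all}},0)$ gives $r\Gamma_{\rm all}$. This covers the first class, and the second class when $\rho\ge1/4$.

For the second class with $\rho\le1/4$, Theorem 3.1 and the third admissible pair give
$$(c_1\sqrt r+c_2\sqrt\kappa)^2\le(r+1)(c_1+c_2/\sqrt2)^2=(r+1)\Gamma_{\rm diag}.$$
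For the sparse class, use $(2\sqrt\rho,1)$ and $\kappa\le1$.

**Lower bounds.** These are trivial for $r=1$, so let $r\ge2$. For Morpho with blocks of size $\lfloor d/r\rfloor$, Lemma A.5 and (15) give $r^2e(1/r)^2\ge4\rho(r-1)$. This covers the sparse class, and all classes when $\rho\ge1/2$.

Let $\rho<1/2$. Put $\alpha=1-2\rho$ for the first class and $\alpha=\min(1/2,1-2\rho)$ for the second. Take $q=\lfloor r/\alpha\rfloor$, so that $r-1\le q\alpha\le r$.

For the first class, use any subspaces of dimension $\lfloor\alpha d\rfloor$. For the second, use (2) with $n=\lfloor\alpha h\rfloor-q$, and let $h\to\infty$ after $d\to\infty$. The function $e$ is concave, hence continuous on $(0,1)$. Lemma A.5, Theorem 3.2 and (14) now give the stated bounds. This proves Theorem 3.4. ∎

**Proof of Corollary 3.1.** For part 1, use (2) with $q=2r$ and $n/h$ close to $1/2$. The lower bound of Lemma A.5 approaches $2r\,e(1/2)^2$. This exceeds $r$ for $\rho_*<\rho\le1/4$ by (14), and $e(1/2)$ is nondecreasing in $\rho$. Part 2 follows directly from Theorem 3.4.

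For part 3, note that $\mathbb E\,\mathcal E(W)$ is nondecreasing in $R$. Indeed, added singular directions have conditional mean zero, and $\mathcal E$ is convex. The upper bound follows from Theorem 3.4 by letting $\rho\downarrow0$.

For the lower bound, it suffices to take $R=q=2r$ and use (2). With $R$ fixed, $U^\top P_kU$ and $V^\top P_k'V$ converge in probability to $(n/h)I_R$. All $2r$ nonzero singular values of $P_kWP_k'$ therefore tend to $n/h$. The selection in Lemma A.5 captures $2r(n/h)^2-o(1)$, and we let $n/h\to1/2$. ∎
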